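# How Much Memory Can Subsampling Afford? Tight Privacy Bounds for Stateful Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods such as PrivSGP-VR keep a table that depends on when each record was last sampled. Their noise is nevertheless calibrated with the moments accountant, which presumes that past batches are forgotten. We determine the price of this memory for batches of fixed size. Suppose each iteration draws $b$ of $J$ records, the noise multiplier is $\sigma\ge1$, and each record remembers its last $m$ visits. In the worst case, the number of iterations that can be run privately falls below the accountant's $\sigma^2J^2/b^2$ by a factor of order
$$1+e^{\Theta(m/\sigma^2)}/b .$$
The privacy guarantee holds for every $m$, and the matching attack applies until this factor reaches $\sqrt{J/(b\log J)}$. Memory therefore costs only a constant factor up to a threshold $m=\Theta(\sigma^2\log 2b)$, and its cost grows exponentially afterwards. For $b=1$ we obtain the complete law $\Theta\big(\sigma^2J(Je^{-\Theta(m/\sigma^2)}+\log^2J)\big)$, valid for all $1\le m\le\infty$. As a consequence, we prove the privacy claim of PrivSGP-VR in the usual parameter range with its gradient table taken into account.

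## 1 Introduction

In decentralized learning, a set $\mathcal V$ of nodes with $J$ records each solves
$$\min_{x\in\mathbb R^d}\ \frac1{|\mathcal V|}\sum_{i\in\mathcal V}\frac1J\sum_{j=1}^Jf_i(x;j).\tag{1}$$
Zhu et al. [2024] proposed PrivSGP-VR for this problem. It combines stochastic gradient push, the SAGA estimator [Defazio et al., 2014] and Gaussian noise. Their utility bound rests on one question: how many iterations does a privacy budget allow? With sampling rate $q=b/J$, the moments accountant [Abadi et al., 2016] allows order $\sigma^2/q^2$ iterations. Only order $\sigma^2/q$ would be possible if the batches were public.

The accountant requires that, given the released values, the next release does not depend on past batches. SAGA violates this, because its table is a function of the secret sampling history. So does per-record momentum. The privacy proof of Zhu et al. bounds the norm of the corrected gradient and then invokes the accountant, which leaves this dependence untreated.

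One might reveal the histories of all records except the one being protected. For batches of fixed size this reveals everything, since the protected record fills exactly the slots that the others leave empty. The other records thus jointly know the secret on which amplification depends, and memory lets them act on it.

To measure the effect, let $K^*$ be the least number of iterations after which some algorithm with memory $m$ has output laws at total variation distance at least $1/2$ on two adjacent datasets. Our contributions are as follows.

- **Amplification with memory.** Every bounded, adaptive estimator with memory $m$ obeys the accountant's bound, up to a factor of order $1+e^{O(m/\sigma^2)}/b$ and a term that does not grow with $K$ (Theorem 1). This covers SAGA and momentum, and gives a privacy proof for PrivSGP-VR on any network (Corollary 1).
- **A matching attack.** A loss of order $1+e^{\Omega(m/\sigma^2)}/b$ does occur (Theorem 2). Both the exponential growth and the protection given by large batches are real.
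- **The complete law for single-sample methods.** For $b=1$, the setting of PrivSGP-VR, we determine $K^*$ for every $m$. It levels off at $\Theta(\sigma^2J\log^2J)$ once $m$ is a large multiple of $\sigma^2\log J$ (Theorem 3 and Corollary 2).

| Analysis | Memory | Batch size | $K^*$ |
|---|---|---|---|
| Subsampling accountants [Abadi et al., 2016; Wang et al., 2019] | none | any | $\sigma^2/q^2$ |
| Revealing the batches | any | any | at least $\sigma^2/q$ |
| Theorems 1 and 2 | $m$ | any | $\dfrac{\sigma^2}{q^2(1+e^{\Theta(m/\sigma^2)}/b)}$ |
| Corollary 2 | $1\le m\le\infty$ | $1$ | $\sigma^2J(Je^{-\Theta(m/\sigma^2)}+\log^2J)$ |

*Table 1: Iterations before privacy is lost, up to constant factors. The third row is always a lower bound. It is matched while the loss factor is at most $(q\log J)^{-1/2}$.*

## 2 Related Works

Amplification for fixed-size batches is well understood without memory [Balle et al., 2018; Wang et al., 2019; Birrell et al., 2024]. These analyses bound one iteration and then compose.

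The two-term estimator used below comes from SoteriaFL [Li et al., 2022], whose privacy analysis is based on the boundedness of the two terms. Theorem 2 shows that boundedness alone is insufficient when batches have fixed size and the terms may depend on the sampling history. DP-SCAFFOLD [Noble et al., 2022] also combines stored state with fixed-size sampling, and Zhang et al. [2024] analyze one particular hidden error-feedback state. We do not claim that any of these algorithms is broken.

The closest techniques control the posterior probability that a record takes part in a step. They were developed for shuffling [Erlingsson et al., 2019], random check-ins [Balle et al., 2020] and matrix mechanisms [Choquette-Choo et al., 2024]. Swapping the protected record with a random one also appears in Erlingsson et al., and our use of symmetry is related to the clones of Feldman et al. [2021]. The new difficulty is that a swap changes the later behavior of the other record, and swaps must be repeated throughout the run.

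It is known that other records can betray the position of the protected one under shuffling [Chua et al., 2024], and that observable batch sizes weaken amplification [Feldman et al., 2026]. Our attacks create such a leak through memory. The last of them adapts the feedback coding of Schalkwijk and Kailath [1966]. We know of no earlier bound that quantifies amplification in terms of the length of per-record memory.

## 3 Algorithm Development

We describe a template for the computation at one node. Two datasets are adjacent if one record is replaced.

**Definition 1 ($(\epsilon,\delta)$-DP).** A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any adjacent datasets satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$. We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

**Stateful estimators.** Let $J\ge3$, $1\le b\le J$, $q=b/J$ and $\sigma\ge1$. The batches $B_1,\dots,B_K$ are independent uniform $b$-subsets of $[J]$ and are kept secret. A *visit* of record $j$ is a step $k$ with $j\in B_k$. Its history is $S_j^k=\{s<k:j\in B_s\}$.

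Each record follows a *rule*, a measurable map
$$(k,\,Y_{<k},\,S_j^k)\ \longmapsto\ (v_j^k,u_j^k)\in\mathbb R^d\times\mathbb R^d .$$
The rule may depend on $j$ and on the content of record $j$, but not on the content of other records. At step $k$ the node releases
$$Y_k=a_k+\sigma N_k,\qquad a_k=\sum_{j\in B_k}v_j^k+q\sum_{j=1}^Ju_j^k,\tag{2}$$
where the $N_k\sim\mathcal N(0,\mathbb I_d)$ are independent. The output of the mechanism is $(Y_1,\dots,Y_K)$.

**Assumption 1 (Bounded Contributions).** Always $\|v_j^k\|\le1$ and $\|u_j^k\|\le1$.

**Assumption 2 (Memory $m$).** Fix any $k$ and $Y_{<k}$. If two histories agree on an interval $[s,k)$ and contain $\ell$ visits there, then the two resulting values of $v_j^k$ differ in norm by at most $6e^{-\ell/m}$. The same holds for $u_j^k$.

We call (2) a *mechanism with memory $m$* if both assumptions hold, where $1\le m\le\infty$. Since $2\le6/e$, any bounded rule that uses only the latest $m$ visits qualifies, with no continuity required. Per-record momentum $h\leftarrow\beta h+(1-\beta)g$, applied at each visit to clipped gradients $g$, has memory $1/(1-\beta)$. For $m=\infty$, Assumption 2 is vacuous.

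**PrivSGP-VR as an instance.** Suppose all sample gradients have norm at most $G$. Fix a node $i$, the communication graphs, and the data and randomness of all other nodes. Then the iterate $z_i^k$ and all messages of node $i$ are functions of the noisy gradients it has computed so far.

Let $\phi_j^k$ be the iterate at the latest visit of $j$ before step $k$, or $z_i^0$ if there is none. The noisy SAGA gradient, with noise level $\sigma_i$, equals $2GY_k$ for $b=1$ and
$$v_j^k=\frac{\nabla f_i(z_i^k;j)-\nabla f_i(\phi_j^k;j)}{2G},\qquad u_j^k=\frac{\nabla f_i(\phi_j^k;j)}{2G},\qquad\sigma=\frac{\sigma_i}{2G}.\tag{3}$$
This is a mechanism with memory $1$.

## 4 Theoretical Analysis

Throughout, $c,C>0$ are absolute constants that may change between statements. Constants such as $C_p$ depend only on their subscript.

### 4.1 Privacy Guarantee

**Theorem 1 (Amplification with Memory).** *There is a constant $C$ such that the following holds for every mechanism with memory $m<\infty$. Put*
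$$\mu^2=C\Big(1+\frac{e^{Cm/\sigma^2}}b\Big)\frac{q^2K}{\sigma^2}.$$

*(a) For adjacent datasets, $\mathrm{TV}(P,P')\le\mu$.*

*(b) Let $p\ge1$, $0<\delta\le1/2$ and $0<\epsilon\le\log(1/\delta)$. The mechanism is $(\epsilon,\delta)$-DP whenever*
$$\mu^2+C_p\,q\,\delta^{-1/p}e^{C_pm/\sigma^2}\le\frac{\epsilon^2}{\log(1/\delta)}.\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 1.** If $m\le c\sigma^2\log2b$, then $\mu^2=O(q^2K/\sigma^2)$, as without memory. The second term in (4) does not depend on $K$. For $\delta\ge q^A$ with $A\ge1$ fixed, it is $O_A(\sqrt q)$ as long as $m/\sigma^2$ is at most a small multiple of $\log(1/q)$, depending on $A$.

**Corollary 1 (Privacy of PrivSGP-VR).** *Fix $A\ge1$ and let $J$ be large enough in terms of $A$. Suppose all sample gradients have norm at most $G$, $J^{-A}\le\delta_i\le1/2$, and $J^{-1/3}\le\epsilon_i\le\log(1/\delta_i)$. For every $K$, the messages of node $i$ in PrivSGP-VR are $(\epsilon_i,\delta_i)$-DP if*
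$$\sigma_i\ge G\max\Big\{2,\ \frac{C\sqrt{K\log(1/\delta_i)}}{J\epsilon_i}\Big\}.$$

*Proof.* Apply Theorem 1(b) to (3) with $b=m=1$ and $p=4A$. The first term of (4) is at most half of the right side, by the choice of $\sigma_i$. The second is $O_A(J^{-3/4})$, while the right side is at least $J^{-2/3}/(A\log J)$. Post-processing and averaging over the other nodes' randomness finish the proof. ∎

Zhu et al. [2024, Theorem 2] assume $\epsilon_i<c_1K/J^2$. For small $c_1$, the second entry of the maximum then dominates. Their noise formula is therefore correct in this range.

### 4.2 Tightness and the Number of Iterations

**Theorem 2 (Matching Attack).** *Let*
$$\Gamma=\min\Big\{1+\frac{e^{cm/\sigma^2}}b,\ (q\log J)^{-1/2}\Big\}.$$
*There are a mechanism in dimension $J^{O(1)}$, whose rules use at most the latest $m$ visits, and adjacent datasets such that, for every $K$,*
$$\mathrm{TV}(P,P')\ge1-\frac{C\sigma^2}{\Gamma q^2K}.$$

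*Proof.* See Appendix B. ∎

**Remark 2.** The attack uses the identity $\sum_j\sum_{k:j\in B_k}Y_k=b\sum_kY_k$, whose right side is public. The other records report their own sums, and subtraction exposes the sum of the protected record. They retain these sums for exponentially more than $m$ visits by writing them into the noisy outputs and reading them back.

**Theorem 3 (Saturation).** *Let $b=1$ and let $J$ exceed an absolute constant.*

*(a) If $K\le c\sigma^2J\log^2J$, then every mechanism with memory $\infty$ has $\mathrm{TV}(P,P')\le CJ^{-1/4}\log J$ on adjacent datasets.*

*(b) If $m\ge C\sigma^2\log J$ and $K\ge C\sigma^2J\log^2J$, then some mechanism with memory $m$ has $\mathrm{TV}(P,P')\ge1-2/J$ on some adjacent datasets.*

*Proof.* See Appendix C. ∎

**Corollary 2 (Maximal Number of Iterations).** *For all $b$,*
$$\frac{c\sigma^2}{q^2(1+e^{Cm/\sigma^2}/b)}\le K^*\le\frac{C\sigma^2}{q^2(1+e^{cm/\sigma^2}/b)}+\frac{C\sigma^2\sqrt{\log J}}{q^{3/2}}.$$
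*For $b=1$, large $J$ and every $1\le m\le\infty$,*
$$c\sigma^2J\big(Je^{-Cm/\sigma^2}+\log^2J\big)\le K^*\le C\sigma^2J\big(Je^{-cm/\sigma^2}+\log^2J\big).$$

*Proof.* The first display follows from Theorems 1(a) and 2. For $b=1$, the lower bound follows from Theorems 1(a) and 3(a). The upper bound is Theorem 3(b) when $m\ge C\sigma^2\log J$. Otherwise, after decreasing $c$, we have $e^{cm/\sigma^2}\le J^{1/4}\le(J/\log J)^{1/2}$, and Theorem 2 applies. ∎

## 5 Conclusion

With fixed-size batches, the moments accountant has the right order for stateful methods up to a memory of $\Theta(\sigma^2\log2b)$ visits. Beyond that threshold its worst-case error grows exponentially. PrivSGP-VR lies on the safe side.

The results have limits. They assume $\sigma\ge1$. The constants, including those in the exponents, are not matched and are too large for numerical accounting. The attacks are worst-case constructions in high dimension. For large $b$, the level at which $K^*$ saturates remains open.

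## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.
- B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. NeurIPS, 2020.
- J. Birrell et al. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456, 2024.
- D. L. Burkholder. Distribution function inequalities for martingales. Annals of Probability, 1973.
- C. A. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.
- L. Chua et al. How private are DP-SGD implementations? ICML, 2024.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
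- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.
- V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS, 2021.
- V. Feldman, A. McMillan, K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, 2003.
- Z. Li, H. Zhao, B. Li, Y. Chi. SoteriaFL: A unified framework for private federated learning with communication compression. NeurIPS, 2022.
- M. Noble, A. Bellet, A. Dieuleveut. Differentially private federated learning on heterogeneous data. AISTATS, 2022.
- J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Transactions on Information Theory, 1966.
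- Y.-X. Wang, B. Balle, S. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS, 2019.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. SIAM Journal on Applied Mathematics, 1975.
- X. Zhang, Z. Bu, Z. S. Wu, M. Hong. Differentially private SGD without clipping bias: An error-feedback approach. ICLR, 2024.
- Z. Zhu, Y. Huang, X. Wang, J. Xu. PrivSGP-VR: Differentially private variance-reduced stochastic gradient push with tight utility bounds. IJCAI, 2024. arXiv:2405.02638.

# Appendix

## A Proof of Main Result

Let the datasets $\mathcal D,\mathcal D'$ differ in record $1$. We construct an output law $M$ that is close to both $P$ and $P'$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

Divide the steps into *epochs* of length $L=\lceil m/q\rceil$, so that $m\le qL\le2m$. For each epoch $n$, draw a *partner* $I_n$ uniformly from $\{2,\dots,J\}$. The partners are independent of each other and of $B=(B_k)$. For $k$ in epoch $n$, let $B_k'$ be the image of $B_k$ under the transposition of $1$ and $I_n$. The map $(B,I)\mapsto(B',I)$ is a measure-preserving involution.

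Given past outputs, compute $(v_j,u_j)$ at step $k$ from $(\mathcal D,B)$, and $(v_j',u_j')$ from $(\mathcal D',B')$. The *bridge* releases $Y_k=\tilde a_k+\sigma N_k$, where
$$\tilde a_k=\mathbf 1[1\in B_k]\,v_1+\mathbf 1[1\in B_k']\,v_1'+\sum_{j\in B_k\setminus\{1,I_n\}}\frac{v_j+v_j'}2+q\sum_{j=1}^J\frac{u_j+u_j'}2.\tag{5}$$
Let $M$ be its output law. Since $B_k\setminus\{1,I_n\}=B_k'\setminus\{1,I_n\}$, formula (5) is symmetric in $(\mathcal D,B)$ and $(\mathcal D',B')$. **Every comparison of $M$ with $P$ proved below therefore also holds with $P'$.**

For $k$ in epoch $n\ge\eta$, define
$$\omega_{\eta,k}(j)=\exp\Big(-\tfrac1m\#\{s:\eta L<s<k,\ j\in B_s\}\Big),\qquad\kappa_{\eta,k}(j)=\omega_{\eta,k}(j)\big(\mathbf 1[j\in B_k]+q\big).$$

### A.1 Important Upper Bounds

**Lemma 1.** *For $i=0,1,2$, let $Q_i$ be the density of a finite sequence whose $k$-th term, given the past, is $\mathcal N(\alpha_k^i(y_{<k}),\sigma^2\mathbb I_d)$. Suppose $\|\alpha_k^i-\alpha_k^0\|\le\Delta_k^i$ for deterministic numbers $\Delta_k^i$. Then, for $r\ge1$,*
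$$\int Q_1^rQ_0^{1-r}\le\exp\Big(\frac{r^2}{2\sigma^2}\sum_k(\Delta_k^1)^2\Big),\qquad\int\frac{Q_1Q_2}{Q_0}\le\exp\Big(\frac1{\sigma^2}\sum_k\Delta_k^1\Delta_k^2\Big).$$

*Proof.* For one step, the integrals equal $\exp(r(r-1)\|\alpha^1-\alpha^0\|^2/2\sigma^2)$ and $\exp(\langle\alpha^1-\alpha^0,\alpha^2-\alpha^0\rangle/\sigma^2)$. Integrate the steps from last to first. ∎

For a mixture $\bar Q=\sum_i\pi_iQ_i$ of any densities, convexity of $x\mapsto x^{1-r}$ gives
$$\mathbb E_{\bar Q}\big[(Q_j/\bar Q)^r\big]\le\sum_i\pi_i\int Q_j^rQ_i^{1-r}.\tag{6}$$

**Lemma 2.** *Let $\beta_1,\beta_2,\dots$ be independent Bernoulli$(q)$ variables. Put $\Omega_s=\exp(-\frac1m\sum_{L<s'<s}\beta_{s'})$ and $R=\sum_{s\ge1}\Omega_s^2(\beta_s+q)^2$. If $0\le\lambda\le1/(2q)$, then*
$$\mathbb Ee^{\lambda R}\le\exp\big(2m(e^{3\lambda}-1)+12\lambda m\big).$$

*Proof.* Use $(\beta_s+q)^2\le3\beta_s+q^2$. The first $L$ terms contribute a factor of at most $\exp(2m(e^{3\lambda}-1)+2\lambda m)$.

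The remaining terms are independent of these. They sum to at most $\sum_{\ell\ge0}e^{-2\ell/m}(3+q^2T_\ell)$, where the $T_\ell$ are independent geometric waiting times of mean $1/q$. For $0\le x\le q/2$,
$$\mathbb Ee^{xT_\ell}=\frac q{e^{-x}-1+q}\le\frac1{1-x/q}\le e^{2x/q}.$$
Since $\sum_\ell e^{-2\ell/m}\le2m$, these terms contribute a factor of at most $e^{6\lambda m+4\lambda qm}$. ∎

**Lemma 3.** *For $k$ in epoch $n$, $\ \|\tilde a_k-a_k\|\le4\sum_{\eta\le n}\kappa_{\eta,k}(I_\eta)$.*

*Proof.* Since $1\in B'_k$ exactly when $I_n\in B_k$,
$$\tilde a_k-a_k=\mathbf 1[I_n\in B_k](v_1'-v_{I_n})+\sum_{j\in B_k\setminus\{1,I_n\}}\frac{v_j'-v_j}2+q\sum_j\frac{u_j'-u_j}2 .$$
A record $j\ne1$ has the same rule in both datasets. Its two histories agree after the last epoch in which it was the partner, and agree entirely if it never was. By Assumption 2, both $\|v_j'-v_j\|$ and $\|u_j'-u_j\|$ are at most $6\sum_{\eta\le n}\mathbf 1[I_\eta=j]\,\omega_{\eta,k}(j)$. Hence
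$$\|\tilde a_k-a_k\|\le2\cdot\mathbf 1[I_n\in B_k]+3\sum_{\eta<n}\mathbf 1[I_\eta\in B_k]\,\omega_{\eta,k}(I_\eta)+q+3q\sum_{\eta\le n}\omega_{\eta,k}(I_\eta).$$
The claim follows because $\omega_{n,k}=1$. ∎

### A.2 Supporting Lemmas

Realize the outputs as increments $Y_k=\mathsf Y_k-\mathsf Y_{k-1}$ of a path on $[0,K]$ with $d\mathsf Y_t=a_{\lceil t\rceil}dt+\sigma\,dW_t$, where $W$ is a Brownian motion. Let $\mathbb P$ be the law of $(B,\mathsf Y)$. Let $\mathbb M$ be the corresponding law for the bridge, with drift $\tilde a$. From now on in this appendix, expectations are taken under the bridge.

Let $\mathcal F_t$ be generated by all batches $B$ and the path up to time $t$. Let $\mathcal H_n$ be generated by the batches and the path in the first $n$ epochs. Neither includes the partners.

Fix an epoch $\eta$. Let $\mathcal G$ be generated by $\mathcal H_{\eta-1}$ and all partners except $I_\eta$. Given $\mathcal G$, the partner $I_\eta$ and the batches from epoch $\eta$ onward retain their original independent laws. Define
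$$w_t(j)=\Pr(I_\eta=j\mid\mathcal F_t\vee\mathcal G).$$
By Bayes' rule, this posterior involves the batches only up to step $\lceil t\rceil$. The same is true of posteriors given $\mathcal F_t$ alone.

**Lemma 4 (The Partner Stays Hidden).** *Let $r\ge1$ and $q\le c_r$. For a step $k$ in epoch $\eta$ or later, and $t\in(k-1,k]$,*
$$\mathbb E[w_{k-1}(j)^r\mid\mathcal G]\le\frac{e^{C_rm/\sigma^2}}{(J-1)^r},\qquad\mathbb E[w_t(j)^r\mid\mathcal F_{k-1}\vee\mathcal G]\le C_r\,w_{k-1}(j)^r .$$

*Proof.* Fix $B$, the other partners and the past outputs, and change $I_\eta$ from $i$ to $j$. This changes $B'$ only within epoch $\eta$, and only for the labels $1,i,j$.

For each such label $l$, put $\beta_s^l=\mathbf 1[l\in B_s]$ during epoch $\eta$, and $\beta_s^l=\mathbf 1[l\in B_s']$ afterwards. Given $\mathcal G$, each of these three sequences is i.i.d. Bernoulli$(q)$. Define $\Omega_s^l$ and $R^l$ as in Lemma 2, counting time from the start of epoch $\eta$. We claim that $\tilde a_s$ changes by at most
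$$\Delta_s=6\sum_{l\in\{1,i,j\}}\Omega_s^l(\beta_s^l+q)\le36 .$$

During epoch $\eta$, each member of $B_s$ contributes one vector of norm at most $1$ to (5), with the partner contributing $v_1'$. Only the contributions of $i$ and $j$, and the three terms $qu_l'/2$, can change. After epoch $\eta$, the vector $v_l'$ enters (5) only if $l\in B_s'$. Assumption 2 then bounds the changes of $v_l'$ and $u_l'$ by $6\Omega_s^l$. This proves the claim, and $\sum_s\Delta_s^2\le108\sum_lR^l$.

Let $Q_j$ be the density of the outputs from the start of epoch $\eta$ through step $k-1$, given $\mathcal G$, $B$ and $I_\eta=j$. Then $(J-1)w_{k-1}(j)=Q_j/\bar Q$, where $\bar Q$ is the uniform mixture. Apply (6) and Lemma 1, average over $B$, and use Hölder's inequality on the three labels. This gives
$$\mathbb E\big[((J-1)w_{k-1}(j))^r\mid\mathcal G\big]\le\mathbb E\exp(162r^2R/\sigma^2).$$
Since $\sigma\ge1$, Lemma 2 bounds the right side by $e^{C_rm/\sigma^2}$ when $q\le1/(324r^2)$.

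For the second bound, condition on $\mathcal F_{k-1}\vee\mathcal G$. The increment $\mathsf Y_t-\mathsf Y_{k-1}$ is sufficient for $I_\eta$. Under the possible values of $I_\eta$ it is Gaussian, with means at most $36$ standard deviations apart. Apply (6) and Lemma 1 with prior $w_{k-1}$. ∎

**Lemma 5.** *Let $k$ lie in epoch $\eta+g$, where $g\ge0$, and let $t\in(k-1,k]$. Put $X_{\eta,t}=\mathbb E[\kappa_{\eta,k}(I_\eta)\mid\mathcal F_t]$. If $q\le c$, then*
$$\mathbb E[X_{\eta,t}^2\mid\mathcal H_{\eta-1}]\le Ce^{-g/4}q^2\big(1+e^{Cm/\sigma^2}/b\big).\tag{7}$$
*If $r\ge2$ and $q\le c_r$, then*
$$\|X_{\eta,t}\|_r\le C_r\,q\,e^{-g/(4r)}e^{C_rm/\sigma^2}.\tag{8}$$

*Proof.* We have $X_{\eta,t}=\mathbb E[\sum_j\kappa_{\eta,k}(j)w_t(j)\mid\mathcal F_t]$. Apply Jensen's inequality, and then Minkowski's inequality with the second bound of Lemma 4. This yields $\mathbb E[X_{\eta,t}^r\mid\mathcal H_{\eta-1}]\le C_r\mathbb E[Z^r\mid\mathcal H_{\eta-1}]$, where
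$$Z=\sum_{j\ge2}(\mathbf 1[j\in B_k]+q)\,x_j,\qquad x_j=\omega_{\eta,k}(j)\,w_{k-1}(j).$$
It suffices to bound the moments of $Z$ given $\mathcal G$, and we condition on $\mathcal G$ from here on. The batch $B_k$ is independent of $(x_j)$.

At least $(g-1)L$ steps lie between epoch $\eta$ and step $k$. Each multiplies $\mathbb E\,\omega_{\eta,k}(j)$ by $1-q(1-e^{-1/m})\le e^{-q/(2m)}$. Hence $\mathbb E\,\omega_{\eta,k}(j)\le2e^{-g/2}$. Since $\omega\le1$, Cauchy–Schwarz and Lemma 4 give
$$\|x_j\|_r\le\frac{2e^{-g/(4r)}e^{C_rm/\sigma^2}}{J-1}.\tag{9}$$
The coefficients in $Z$ sum to at most $2b$. Conditioning on $B_k$ and applying Minkowski's inequality proves (8).

Two given records both lie in $B_k$ with probability at most $q^2$. Therefore
$$\mathbb EZ^2\le q\sum_j\mathbb Ex_j^2+4q^2\,\mathbb E\Big(\sum_jx_j\Big)^2 .$$
By (9), the first term is at most $Ce^{-g/4}e^{Cm/\sigma^2}q^2/b$. For the second, $\sum_jx_j\le1$ and $\mathbb E\sum_jx_j=\mathbb E\,\omega_{\eta,k}(I_\eta)\le2e^{-g/2}$. This proves (7). ∎

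### A.3 Proof of Theorem 1

The proof has three steps. We express the likelihood ratio of $\mathbb M$ to $\mathbb P$ through an energy and bound its mean. We then show that the energy concentrates. Finally we convert this into differential privacy.

**Step 1: Bounding the mean energy.** For fixed partners, Girsanov's theorem gives a likelihood ratio with $d\rho_t^I=\rho_t^I\langle(\tilde a-a)/\sigma,dW_t\rangle$, where $W$ is a $\mathbb P$-Brownian motion. Average over the finitely many values of $I$ and use Bayes' rule. The density of $\mathbb M$ with respect to $\mathbb P$ on $\mathcal F_t$ is then
$$\rho_t=\exp\Big(\int_0^t\langle h_s,dW_s\rangle-\tfrac12\mathcal E_t\Big),$$
where
$$h_t=\tfrac1\sigma\mathbb E[\tilde a_{\lceil t\rceil}-a_{\lceil t\rceil}\mid\mathcal F_t],\qquad\mathcal E_t=\int_0^t\|h_s\|^2ds.$$
Under $\mathbb M$, the process $W-\int h$ is a Brownian motion. Thus $\mathrm{KL}(\mathbb M\|\mathbb P)=\frac12\mathbb E\,\mathcal E_K$.

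Let $U_{g,n}$ be the integral of $X_{n-g,t}^2$ over epoch $n$. It is $\mathcal H_n$-measurable. By Lemma 3 and Cauchy–Schwarz,
$$\mathcal E_K\le\frac{32}{\sigma^2}\sum_{g\ge0}(g+1)^2\sum_{n>g}U_{g,n}.$$
Put $\xi_{g,n}=U_{g,n}-\mathbb E[U_{g,n}\mid\mathcal H_{n-g-1}]$ and $\mu_0^2=\mu^2/338$. If $q\le c$ and the constant in $\mu$ is large enough, (7) gives
$$\mathcal E_K\le\mu_0^2+\Xi,\qquad\Xi=\frac{32}{\sigma^2}\sum_{g\ge0}(g+1)^2\sum_{n>g}\xi_{g,n}.\tag{10}$$
Since $\mathbb E\,\Xi=0$, Pinsker's inequality gives $\mathrm{TV}(M,P)\le\mu_0/2$. The same bound holds for $P'$, which proves (a) when $q\le c$.

If $q>c$, reveal the batches. The means under $\mathcal D$ and $\mathcal D'$ differ by at most $4$, so $\mathrm{KL}(P\|P')\le8K/\sigma^2$. This again gives (a).

**Step 2: Concentration of the energy.** Let $\Lambda=\log(1/\delta)$, $\zeta=\delta^{18}$ and $r=36p$. Condition (4) implies $C_pq\delta^{-1/p}\le\Lambda\le p\delta^{-1/p}$. For large $C_p$, the rate $q$ is therefore small enough for Lemma 5 with exponent $2r$.

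Fix $g$. Along each residue class of $n$ modulo $g+1$, the $\xi_{g,n}$ are martingale differences. For martingale differences and $r\ge2$, we have $\|\sum_n\xi_n\|_r\le C_r(\sum_n\|\xi_n\|_r^2)^{1/2}$ [Burkholder, 1973]. If epoch $n$ has $L_n\le L$ steps, (8) gives
$$\|\xi_{g,n}\|_r\le C_rL_nq^2e^{-g/(4r)}e^{C_rm/\sigma^2}.$$
Sum over the residue classes and over $g$, using $\sum_nL_n^2\le KL$ and $qL\le2m$. We obtain
$$\|\Xi\|_r\le C_r\frac{q^2\sqrt{KL}}{\sigma^2}e^{C_rm/\sigma^2}\le C_r'\,\mu_0\sqrt q\,e^{C_r'm/\sigma^2}.$$
By (10) and Markov's inequality, with probability at least $1-\zeta$,
$$\mathcal E_K<2\mu_0^2+C_r''\,q\,\zeta^{-2/r}e^{C_r''m/\sigma^2}.$$
Here $\zeta^{-2/r}=\delta^{-1/p}$. So (4), with $C_p$ large, implies that $F=\{\mathcal E_K\ge\nu^2\}$ has $\mathbb M(F)\le\zeta$, where $\nu=\epsilon/(13\sqrt\Lambda)$.

**Step 3: From energy to privacy.** Let $\tau$ be the first time at which $\mathcal E_t=\nu^2$, or $K$ if there is none. Then $F\in\mathcal F_\tau$, and $\tau=K$ outside $F$.

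Under either measure, $\log\rho_\tau$ is $\pm\mathcal E_\tau/2$ plus a stopped continuous martingale with quadratic variation at most $\nu^2$. This martingale exceeds $6\nu\sqrt\Lambda$ in absolute value with probability at most $2e^{-18\Lambda}=2\zeta$. Also $\nu^2/2+6\nu\sqrt\Lambda\le\epsilon/2$, because $\epsilon\le\Lambda$.

Hence $E=\{|\log\rho_\tau|\le\epsilon/2\}$ has probability at least $1-2\zeta$ under both measures, and $\mathbb P(E\cap F)\le e^{\epsilon/2}\zeta$. Splitting an output event $A$ according to $E$ and $F$ gives
$$P(A)\le e^{\epsilon/2}(M(A)+\zeta)+2\zeta,\qquad M(A)\le e^{\epsilon/2}P(A)+3\zeta.$$
Combine the first inequality with the second one for $P'$. Then
$$P(A)\le e^\epsilon P'(A)+6e^{\epsilon/2}\zeta\le e^\epsilon P'(A)+\delta .$$
This proves (b). ∎

## B Proof of Theorem 2

Record $1$ holds a bit $\theta$, and all $u_j^k$ are zero. We write $Y_k(0)$ for the coordinate of $Y_k$ along a unit vector $\mathbf e_0$.

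First suppose that $\Gamma$ is bounded by an absolute constant. Let record $1$ emit $\theta\mathbf e_0$ and the others emit $0$. Then $\sum_kY_k(0)$ has mean $\theta qK$ and variance at most $2K\sigma^2$, so Chebyshev's inequality gives the claim.

We may therefore assume that $\gamma=\lfloor\sqrt\Gamma\rfloor$ exceeds a large absolute constant. Then $q\le\gamma^{-4}$ and $b\gamma\le J$, so
$$q\gamma^4\log(b\gamma)\le1.\tag{11}$$
Put $s=\lceil5000\sigma^2\log(b\gamma)\rceil$. Since $e^{cm/\sigma^2}\ge b(\gamma^2-1)\ge b\gamma$, we have $12s\le m$ for small $c$.

**The mechanism.** A *block* consists of $L=\lceil2s/q\rceil$ steps. A *round* consists of $\gamma^2$ collecting blocks followed by $\gamma^2$ reporting blocks. Put $H=q\gamma^2L$, so that $2\gamma^2s\le H\le3\gamma^2s$.

Let $R=(b\gamma)^5$ and $\mathcal Z=\{i\gamma s/R:i\in\mathbb Z,\ |i|\le R\}$. Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{j,z}$, for $j\in[J]$ and $z\in\mathcal Z$.

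Record $1$ emits $\theta\mathbf e_0$ in collecting blocks and $0$ otherwise. A record $j\ge2$ uses its latest $12s$ visits as follows.

1. In the first block of a round, it sets $z=0$. In any other block, let $V$ be its remembered visits in the previous block. It decodes the point $z^-\in\mathcal Z$ that maximizes $\sum_{k\in V}\langle Y_k,\mathbf e_{j,z^-}\rangle$. If that block was collecting, $z$ is the point of $\mathcal Z$ nearest to $z^-+\sum_{k\in V}Y_k(0)$. Otherwise $z=z^-$. Ties are broken in a fixed way.
2. It emits $\frac12\mathbf e_{j,z}$. At its first $s$ visits in a reporting block, it adds $\frac z{2\gamma s}\mathbf e_0$.

All emitted vectors have norm at most $1$. Given $\theta$, the rounds are i.i.d.

Fix a round. Let $z_j^*$ be the sum of $Y_k(0)$ over the collecting visits of $j$. For $j\ge2$, let $r_j$ be $z_j^*$ minus $2/\gamma$ times the total that $j$ emits along $\mathbf e_0$. Because every batch has exactly $b$ members,
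$$T:=b\sum_{\text{collecting }k}Y_k(0)-\frac2\gamma\sum_{\text{reporting }k}Y_k(0)=z_1^*+\sum_{j\ge2}r_j-\frac{2\sigma}\gamma\sum_{\text{reporting }k}N_k(0).\tag{12}$$

**Step 1: Each $r_j$ is small.** Call $j\ge2$ *good* if the following hold.

- It has between $s$ and $6s$ visits in every block. By Chernoff's bound, this fails with probability at most $4\gamma^2e^{-s/4}$.
- In every block and every direction $\mathbf e_{j,z}$, the noise summed over its visits is smaller in absolute value than a quarter of their number. Given the first condition, this fails with probability at most $4\gamma^2(2R+1)e^{-s/(32\sigma^2)}$.
- All partial sums of the noise in $z_j^*$ are at most $\gamma s/4$ in absolute value. Given the first condition, this fails with probability at most $2e^{-s/(192\sigma^2)}$.
- It shares at most $\gamma s/4$ collecting visits with record $1$. This count is binomial with mean at most $qH\le3s/\gamma^2$, so the condition fails with probability at most $2^{-\gamma s/4}$.

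The total failure probability is at most $(b\gamma)^8e^{-s/(192\sigma^2)}\le(b\gamma)^{-18}$.

A good record remembers all its visits in the current and previous block, and always decodes correctly. Its partial sums stay in $[-\gamma s/2,\gamma s/2]$. So $r_j$ consists only of $\gamma^2$ rounding errors, and $|r_j|\le\gamma^3s/R$.

In all cases, $|r_j|\le|z_j^*|+\gamma s$ and $\|z_j^*\|_4\le C(\sigma\sqrt H+1+qH)\le C\gamma s$. By Cauchy–Schwarz, for either value of $\theta$,
$$\mathbb Er_j^2\le\frac{\gamma^6s^2}{R^2}+\frac{C\gamma^2s^2}{(b\gamma)^9}\le\frac{s^2}{(b\gamma)^3}\le\frac{\sigma^2s}{b^2}.\tag{13}$$
The last inequality uses $s\le\sigma^2b\gamma$, which holds for large $\gamma$.

**Step 2: The variance of $T$.** Define the *view* of $j$ at step $k$ to be $\bot$ if $j\notin B_k$. Otherwise it consists of the noise in the directions $\mathbf e_{j,z}$, together with $Y_k(0)$ if the step is collecting. Then $r_j$ is a function of the views of $j$, and this function does not depend on $\theta$. Views at different steps are independent.

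Consider one step and distinct $i,j\ge2$. Let $\varphi$ be a function of the view of $i$, and $\psi$ a function of the view of $j$, both shifted to vanish at $\bot$. Given any view of $i$ other than $\bot$, record $j$ is sampled with probability at most $(b-1)/(J-2)\le q$. The same holds with $i$ and $j$ exchanged. Cauchy–Schwarz gives
$$|\mathbb E\varphi\psi|\le q\|\varphi\|_2\|\psi\|_2,\qquad|\mathbb E\varphi|\le\sqrt q\,\|\varphi\|_2,\qquad|\mathbb E\psi|\le\sqrt q\,\|\psi\|_2 .$$
The correlation of $\varphi$ and $\psi$ is therefore at most $2q/(1-q)\le4q$.

For a sequence of independent pairs, the maximal correlation between the two sequences is the largest maximal correlation of a single pair [Witsenhausen, 1975]. With (13), this yields
$$\operatorname{Var}\sum_{j\ge2}r_j\le(J+4qJ^2)\frac{\sigma^2s}{b^2}\le\frac{5\sigma^2s}q .$$
The other two terms of (12) have variances at most $2\sigma^2H\le6\sigma^2s/q$ and $4\sigma^2L\le12\sigma^2s/q$. Hence $\operatorname{Var}T\le69\sigma^2s/q$.

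**Step 3: The mean of $T$.** We have $\mathbb Ez_1^*=\theta H$. At one collecting step, the $\chi^2$ divergence of the view of $j$ under $\theta=1$ from its view under $\theta=0$ is
$$q\Big(\frac{b-1}{J-1}\Big)^2(e^{1/\sigma^2}-1)\le\frac{2q^3}{\sigma^2}.$$
At a reporting step it is zero. Over a round, the divergence is at most $e^{2q^2H/\sigma^2}-1\le4q^2H/\sigma^2$, since (11) gives $q^2H/\sigma^2\le1/2$.

By Cauchy–Schwarz and (13), changing $\theta$ moves $\mathbb E\sum_jr_j$ by at most
$$J\cdot\frac{\sigma\sqrt s}b\cdot\frac{2q\sqrt H}\sigma=2\sqrt{sH}\le H/2 .$$
So the two means of $T$ differ by at least $H/2\ge\gamma^2s$.

**Step 4: The test.** If at least one round is complete, then at least $qK/(12\gamma^2s)$ rounds are complete. Average $T$ over them and threshold at the midpoint of the two means. By Chebyshev's inequality, each error probability is at most $C\sigma^2/(\gamma^2q^2K)$.

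If no round is complete, then $\gamma^2q^2K/\sigma^2\le6q\gamma^4s/\sigma^2\le C$ by (11), and the claim is trivial. Since $\gamma^2\ge\Gamma/4$, the theorem follows. ∎

## C Proof of Theorem 3

Here $b=1$, and we write $B_k=\{\xi_k\}$.

### C.1 Proof of Part (a)

Choose $C_0$ with $e^x\le1+C_0x$ on $[0,16]$. Use epochs of length $L=\lfloor\sigma^2J\log J/(16C_0)\rfloor$. We couple the runs on $\mathcal D$ and $\mathcal D'$ one epoch at a time, maintaining two properties:

- The outputs so far coincide.
- The two histories of every record outside a set $A\ni1$ coincide.

Initially $A=\{1\}$. Condition on the coupled past, and suppose $n=|A|\le J^{1/8}$.

Draw a uniform injection $\iota:A\to[J]\setminus A$ and fresh indices $\xi_k$ for the next epoch. Obtain $\xi_k'$ by exchanging each $j\in A$ with $\iota(j)$. Each of the sequences $\xi,\xi'$ is i.i.d. uniform and independent of $\iota$. As before, unprimed and primed values are computed from the two datasets and their respective histories. Generate outputs with noise $\sigma N_k$ and mean
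$$\frac1J\sum_ju_j+\begin{cases}v'_{\xi_k'}&\text{if }\xi_k\in\iota(A),\\ v_{\xi_k}&\text{otherwise.}\end{cases}$$

This mean differs from the true mean under $(\mathcal D,\xi)$ by at most
$$\Delta_k(\iota)=2\cdot\mathbf 1[\xi_k\in\iota(A)]+4n/J\le4 .$$
The same bound holds under $(\mathcal D',\xi')$, with $\xi_k'$ in place of $\xi_k$. Indeed, primed and unprimed values agree outside $A\cup\iota(A)$, and $\xi_k'\in A$ exactly when $\xi_k\in\iota(A)$.

We now use the second-moment method [Ingster and Suslina, 2003]. Let $\tilde\iota$ be an independent copy of $\iota$, and let $H=|\iota(A)\cap\tilde\iota(A)|$. Then
$$\mathbb E[\Delta_k(\iota)\Delta_k(\tilde\iota)\mid\iota,\tilde\iota]=4H/J+32n^2/J^2 .$$
By Lemma 1, the $\chi^2$ divergence of the generated pair $(\xi,Y)$ from a true epoch under $\mathcal D$ satisfies
$$1+\chi^2\le\mathbb E\prod_ke^{\Delta_k(\iota)\Delta_k(\tilde\iota)/\sigma^2}\le J^{2n^2/J}\,\mathbb EJ^{H/4}\le J^{2n^2/J}\exp\Big(\frac{J^{1/4}n^2}{J-n}\Big).$$
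The last step uses $\Pr(H\ge h)\le(n^2/(J-n))^h/h!$. Thus $\chi^2=O(J^{-1/2})$. The same bound holds for $(\xi',Y)$ and $\mathcal D'$.

By maximal coupling, the two true epochs can be drawn equal to $(\xi,Y)$ and $(\xi',Y)$, except with probability $O(J^{-1/4})$. On success, both properties persist with $A\cup\iota(A)$, a set of twice the size. On failure, the runs continue independently.

The construction can be repeated for $\lfloor\frac18\log_2J\rfloor$ epochs, which contain at least $c\sigma^2J\log^2J$ steps. A union bound proves (a). ∎

### C.2 Proof of Part (b)

Let $s=\lceil C_1\sigma^2\log J\rceil$, with $C_1$ a large constant. Use $n=\lceil\log_2(8J)\rceil$ blocks of $2sJ$ steps each. Let $\mathcal Z$ be the set of multiples of $1/(16J)$ in $[-\frac12,\frac12]$. All $u_j^k$ are zero, and records emit $0$ after the last block.

Each record keeps a residual $r$. Initially $r=\theta/2$ for record $1$, where $\theta\in\{0,1\}$, and $r=0$ for the others. Let $z\in\mathcal Z$ denote the residual at the start of the current block. At a visit, record $j$ emits
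$$\tfrac12\operatorname{clip}_{[-1,1]}(r)\,\mathbf e_0+\tfrac12\mathbf e_{j,z},$$
and then updates $r\leftarrow r-\frac4sY_k(0)$. At the end of a block, it replaces $r$ by the point of $\mathcal Z$ nearest to $2r$.

The record implements this with its latest $12s$ visits. It decodes the starting residual of the previous block as in Appendix B, and replays the updates since then. In the first block it starts from its initial value. The implementation is exact if the record has between $s$ and $6s$ visits in every block and all decodings succeed.

Consider one block. As long as no clipping has occurred, the residual after $i$ visits is
$$(1-2/s)^i(z-M_i),\qquad M_i=\frac{4\sigma}s\sum_{l\le i}(1-2/s)^{-l}N^{(l)},$$
where $N^{(l)}$ is the value of $N_k(0)$ at the $l$-th visit. Given the batches, $M_i$ is a Gaussian martingale with variance at most $C\sigma^2/s$ for $i\le6s$.

For one record and one block, the visit count is in range, decoding succeeds and $\max_i|M_i|\le\frac12$, except with probability
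$$2e^{-s/4}+2(16J+1)e^{-s/(32\sigma^2)}+2e^{-cs/\sigma^2}.$$
For large $C_1$, these conditions hold for all records and blocks with probability at least $1-1/J$. On this event no clipping occurs, and each residual ends each block with $|r|\le e^{-2}<\frac14$. Rounding $2r$ then costs at most $1/(32J)$.

Let $\Sigma_t$ be the sum of all residuals at the start of block $t$, counted from $0$. Put $A_t=\frac4s\sum_{k\text{ in block }t}Y_k(0)$, which is public. Exactly one record is updated at each step, so
$$|\Sigma_{t+1}-2(\Sigma_t-A_t)|\le\tfrac1{32}.$$
Since $\Sigma_0=\theta/2$ and $|\Sigma_n|\le J/2$,
$$\Big|\frac\theta2-\sum_{t<n}2^{-t}A_t\Big|\le2^{-n}\frac J2+\frac1{32}<\frac18 .$$
The outputs of the first $2sJn=O(\sigma^2J\log^2J)$ steps thus determine $\theta$ with probability at least $1-1/J$. This proves (b). ∎
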